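# An SQP-type method without local reduction for semi-infinite second-order cone programs: quadratic convergence of the outer iterates under Robinson and Polyak–Łojasiewicz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratically convergent method of Okuno and Fukushima for semi-infinite programs with infinitely many second-order cone constraints relies on local reduction, which requires finitely many nondegenerate active indices. We present an SQP-type method that needs no such regularity. The index set is any compact set, and no derivatives with respect to the index are used. The subproblems are finite convex second-order cone programs and global maximizations over the index set. If the iterates are bounded and an extended Robinson condition holds at their accumulation points, then all these points are KKT points. If, in addition, one of them is a local minimizer satisfying a Polyak–Łojasiewicz inequality, and the second derivatives are Lipschitz near it, then the outer iterates converge to it Q-quadratically. The work per outer iteration may grow, but accuracy $\varepsilon$ is then reached with $O(\log(1/\varepsilon))$ subproblems in total. Under these assumptions, this order is optimal among deterministic methods that inspect boundedly many indices per call.

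**Keywords.** semi-infinite programming; second-order cone constraints; SQP-type method; exchange method; quadratic convergence

## 1 Introduction

We study the semi-infinite second-order cone program (SISOCP)

$$\operatorname*{Minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad g(x,t)\in\mathcal K^m\ \text{ for all } t\in T. \tag{1.1}$$

Here $T\subseteq\mathbb R^\ell$ is nonempty and compact, and $\mathcal K^m:=\{(y_1,\tilde y)\in\mathbb R\times\mathbb R^{m-1}\mid y_1\ge\|\tilde y\|\}$, with $\mathcal K^1=\mathbb R_+$. The functions $f$ and $g(\cdot,t)$ are twice continuously differentiable, and $g$, $\nabla_xg$, $\nabla^2_{xx}g$ are continuous on $\mathbb R^n\times T$.

A finite $T$ gives a second-order cone program (SOCP), and $m=1$ gives the usual semi-infinite program (SIP) [15]. Several families of cone constraints fit (1.1) if we take the disjoint union of their index sets and pad with zero components. A typical application is Chebyshev approximation of vector-valued functions [19, 20].

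Okuno and Fukushima [19] solve (1.1) by local reduction. They follow the nearly active indices as implicit functions of $x$ and apply sequential quadratic programming (SQP) to the resulting finite SOCP. Their global convergence theorem [19, Theorem 4.7] assumes that, at all iterates and accumulation points, these indices are finite in number, are nondegenerate, and satisfy $\tilde g\ne0$. Their quadratic convergence theorem [19, Theorem 4.9] also assumes constraint nondegeneracy, a second-order sufficient condition, positive definiteness of the Hessian matrices used, and acceptance of the unit step.

For SIPs, the fast methods in [13, 23] also rest on local reduction. Stein and Tezel [24] relax strict complementarity but retain finitely many active indices. The closest results without reduction are those of Polak, Mayne and Higgins [21] and Polak, Qi and Sun [22]. They replace every function in a semi-infinite minimax problem by its second-order expansion, and obtain order $3/2$ under strong convexity. Anitescu [2] obtains the same order for degenerate finite programs. Gebken and Ulbrich [12] derive superlinear rates in nonsmooth minimization from maxima of higher-order expansions; their rate for the overall sequence concerns finite max-type functions. Recent methods for nonconvex SIPs without reduction guarantee stationarity of accumulation points [5] or complexity polynomial in $1/\varepsilon$ [17].

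We propose a method that makes no regularity assumption on the indices, and prove the following.

1. If the iterates are bounded and an extended Robinson condition holds at their accumulation points, then each accumulation point satisfies the Karush–Kuhn–Tucker (KKT) conditions (Theorem 4.4).
2. Suppose also that one accumulation point is a local minimizer satisfying a Polyak–Łojasiewicz (PL) inequality, with Lipschitz second derivatives nearby. Then the outer iterates converge to it Q-quadratically. Accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ finite convex SOCPs and maximizations over $T$ (Theorem 4.8).
3. Under these assumptions, no deterministic method that inspects boundedly many indices per call can improve the order $\log(1/\varepsilon)$, even for linear SIPs with $C^\infty$ data (Theorem 5.2).

The assumptions of [19] on the problem imply our Robinson and PL conditions (Remark 2.5). Our conditions also allow a continuum of active indices, contact with the apex of the cone, nonunique multipliers, indefinite Hessians, and nonisolated solutions. Acceptance of the full step is proved rather than assumed. Each iteration uses second derivatives at one point and first derivatives at two. Proposition 5.1 shows that the order $3/2$ of the one-point Newton step in [21] cannot be raised.

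These results concern a new algorithm, not the algorithm of [19], and they give no rate for multipliers. The work per iteration is unbounded in general, as item 3 shows it must be. On regular problems, an optional step lets the method accept reduction steps at bounded cost (Proposition 4.9).

Several ingredients are known. The penalized subproblem and the idea of a correction step go back to Fletcher [11], and reusing a Hessian is Shamanskii's device (see [7]). The inner loop combines level sets [16] with central cuts [14, 18]. Lemma 4.6 adapts an argument of [10], and Lemma 4.7 adapts the path-length estimate of [3].

Section 2 introduces the assumptions and the quadratic models that replace local reduction. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 gives examples and the lower bounds, and Section 6 closes with remarks.

We use the Euclidean norm and write $a_+:=\max(a,0)$. The matrix $\nabla_xg(x,t)\in\mathbb R^{n\times m}$ is the transposed Jacobian. For a bilinear map $H$, we write $H[d]^2:=H(d,d)$, and $\|H\|$ is its operator norm. Lebesgue measure is denoted by $\operatorname{vol}$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

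## 2 Local approximation of SISOCP by quadratic models

Let $\psi(y):=\|\tilde y\|-y_1$. This function is convex and $\sqrt2$-Lipschitz, and $y\in\mathcal K^m$ if and only if $\psi(y)\le0$. Define

$$\varphi(x):=\max_{t\in T}\psi(g(x,t)),\qquad \bar\varphi(x,d):=\max_{t\in T}\psi\big(g(x,t)+\nabla_xg(x,t)^\top d\big),$$

and $\Phi_\rho:=f+\rho\varphi_+$ for $\rho>0$. A maximization over $T$ of this kind, with $g$ or an expansion of $g$ in $x$ inside $\psi$, is called a *lower-level problem*. We assume that one global maximizer of such a problem can be computed.

The value $\varphi_+(x)$ is the maximum of $-\eta^\top g(x,t)$ over $t\in T$ and $\eta\in\mathcal K^m$ with $\eta_1\le1$. By Danskin's theorem, $\varphi_+'(x;\cdot)$ is the support function of the compact set

$$\partial\varphi_+(x):=\operatorname{conv}\{-\nabla_xg(x,t)\eta\mid (t,\eta)\text{ attains this maximum}\}.$$

We put $\partial\Phi_\rho(x):=\nabla f(x)+\rho\,\partial\varphi_+(x)$. Since $\bar\varphi(x,\cdot)$ is convex and $\varphi(x+d)=\bar\varphi(x,d)+O(\|d\|^2)$,

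$$\varphi'(x;d)\le\bar\varphi(x,d)-\varphi(x). \tag{2.1}$$

For feasible $x$, let $\mathcal R(x)$ be the set of all vectors

$$\nabla f(x)-\sum_{j=1}^q\nabla_xg(x,t_j)\eta_j\quad\text{with } t_j\in T,\ \ \eta_j\in\mathcal K^m,\ \ \eta_j^\top g(x,t_j)=0, \tag{2.2}$$

and let $r(x):=\inf\{\|v\|\mid v\in\mathcal R(x)\}$. By Carathéodory's theorem, $q\le n$ suffices. A *KKT point* is a feasible $x$ with $0\in\mathcal R(x)$. For every feasible $x$ we have $\partial\Phi_\rho(x)\subseteq\mathcal R(x)$.

**Definition 2.1** (Constraint qualification). *The extended Robinson condition holds at $x$ if*

$$\chi(x):=\varphi_+(x)-\min_{\|d\|\le1}\bar\varphi(x,d)>0.$$

The function $\chi$ is continuous and nonnegative. At a feasible point, the condition is Robinson's constraint qualification. At an infeasible point, it says that $\varphi$ has a descent direction. The algorithm will enforce

$$\rho\chi(x)\ge\|\nabla f(x)\|+1. \tag{2.3}$$

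**Lemma 2.2.** *If (2.3) holds and $0\in\partial\Phi_\rho(x)$, then $x$ is a KKT point.*

*Proof.* Let $d$ attain the minimum in $\chi(x)$. If $x$ were infeasible, (2.1) and (2.3) would give $\Phi_\rho'(x;d)\le-1$, a contradiction. Thus $x$ is feasible, and $0\in\partial\Phi_\rho(x)\subseteq\mathcal R(x)$. □

**Definition 2.3** (Growth conditions). *A local minimizer $x^*$ of (1.1) satisfies the PL condition if, for some $\kappa>0$ and all feasible $x$ near $x^*$,*

$$f(x)-f(x^*)\le\kappa\, r(x)^2.$$

*It satisfies quadratic growth if $f(x)-f(x^*)\ge\sigma\|x-x^*\|^2$ for some $\sigma>0$ and all such $x$.*

The next proposition shows that quadratic growth suffices in three common settings. Part (a) is standard, and parts (b) and (c) adapt ideas from [1] and [9], respectively.

**Proposition 2.4.** *Quadratic growth at $x^*$ implies the PL condition in each of the following cases.*

(a) *$f$ is convex, and $\eta^\top g(\cdot,t)$ is concave for all $\eta\in\mathcal K^m$ and $t\in T$. Here $\|x-x^*\|$ may be replaced by the distance to the solution set.*

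(b) *$\chi(x^*)>0$, and near $x^*$ the function $\varphi$ is the maximum of finitely many $C^2$ functions $c_j$.*

(c) *$f$ and $g$ are real analytic, and $T$ is defined by finitely many real analytic inequalities.*

*Proof.* (a) Let $v\in\mathcal R(x)$ be given by (2.2), and let $\bar x$ be the solution nearest to $x$. Convexity of $f-\sum_j\eta_j^\top g(\cdot,t_j)$ gives

$$f(x)-f(\bar x)\le\|v\|\|x-\bar x\|\le\|v\|\sqrt{(f(x)-f(\bar x))/\sigma}.$$

Hence we may take $\kappa=1/\sigma$.

(b) Suppose that the PL condition fails. Then there are feasible $x^i\to x^*$ and $v^i\in\mathcal R(x^i)$ with $\delta_i:=f(x^i)-f(x^*)>0$ and $\|v^i\|^2=o(\delta_i)$. Put $h^i:=x^i-x^*$ and $\mathcal L(x,\mu):=f(x)+\sum_j\mu_jc_j(x)$.

Comparing support functions shows that $\partial\varphi_+(x^i)$ is the convex hull of $0$ and the gradients $\nabla c_j(x^i)$ with $c_j(x^i)=0$. Therefore $v^i=\nabla_x\mathcal L(x^i,\mu^i)$ for some $\mu^i\ge0$ with $\mu^i_jc_j(x^i)=0$. Since $\chi(x^*)>0$, some $d$ satisfies $\nabla c_j(x^*)^\top d<0$ whenever $c_j(x^*)=0$. It follows that $\{\mu^i\}$ is bounded, and we may assume $\mu^i\to\mu$.

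Then $\nabla_x\mathcal L(x^*,\mu)=0$. If $\mu_j>0$, then $c_j(x^i)=c_j(x^*)=0$ for large $i$. With $H:=\nabla^2_{xx}\mathcal L(x^*,\mu)$, we obtain

$$\begin{aligned}
\delta_i&=\mathcal L(x^i,\mu)-\mathcal L(x^*,\mu)=\tfrac12H[h^i]^2+o(\|h^i\|^2),\\
-\delta_i&\ge\mathcal L(x^*,\mu^i)-\mathcal L(x^i,\mu^i)=-(v^i)^\top h^i+\tfrac12H[h^i]^2+o(\|h^i\|^2).
\end{aligned}$$

Subtracting, and using $\sigma\|h^i\|^2\le\delta_i$, gives $2\delta_i\le o(\delta_i)$, a contradiction.

(c) Restricted to a closed ball about $x^*$, the feasible set and $r$ are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use two facts about this structure [8]. Every point in the closure of a definable set is the limit of a definable curve in that set. A definable function of $s>0$ is $C^1$ and monotone for small $s$.

If the PL condition fails, these facts give a feasible $C^1$ curve $x(s)\to x^*$ with monotone coordinates, and a positive function $\epsilon(s)\to0$, as $s\downarrow0$, such that

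$$r(x(s))^2<\epsilon(s)\delta(s),\qquad \delta(s):=f(x(s))-f(x^*).$$

For $t_j,\eta_j$ as in (2.2) at $x(s)$, the nonnegative function $\eta_j^\top g(x(\cdot),t_j)$ vanishes at $s$, so its derivative there is zero. Hence $|\delta'(s)|\le r(x(s))\|x'(s)\|$, and so $|(\sqrt\delta)'|\le\frac12\sqrt\epsilon\,\|x'\|$. By monotonicity, the length of the curve up to $s$ is at most $\sqrt n\|x(s)-x^*\|$. Integration gives $\sqrt{\delta(s)}=o(\|x(s)-x^*\|)$, which contradicts quadratic growth. □

**Remark 2.5.** At an accumulation point $x^*$ satisfying [19, Assumption 4.5], we have $\varphi=\max_jc_j$ locally, where $c_j=\psi\circ G_j$ is $C^2$ and $G_j(x)=g(x,t_j(x))$ [19, Proposition 2.4]. The Slater direction $d_0$ assumed there satisfies

$$c_j(x^*)+\nabla c_j(x^*)^\top d_0\le\psi\big(G_j(x^*)+\nabla G_j(x^*)^\top d_0\big)<0.$$

Thus $\varphi(x^*)<0$ or $\varphi'(x^*;d_0)<0$, and in both cases $\chi(x^*)>0$. The second-order sufficient condition of [19] implies quadratic growth [6], so Proposition 2.4(b) gives the PL condition.

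We next transfer the growth conditions to the penalty function.

**Lemma 2.6.** *Let $x^*$ be a local minimizer satisfying the PL condition and (2.3), and put $\Delta:=\Phi_\rho-\Phi_\rho(x^*)$. Then there is $\kappa'>0$ such that, for all $w$ near $x^*$,*

$$0\le\Delta(w)\le\kappa'\|v\|^2\quad\text{for all } v\in\partial\Phi_\rho(w). \tag{2.4}$$

*Under quadratic growth, we also have $\Delta(w)\ge c\|w-x^*\|^2$ near $x^*$.*

*Proof.* The claims are immediate for feasible $w$. Choose $\|d\|\le1$ with $\bar\varphi(x^*,d)=-\chi(x^*)$. By (2.1), (2.3) and continuity, every infeasible $w$ near $x^*$ satisfies

$$\varphi'(w;d)\le-\chi(x^*)/2,\qquad \Phi_\rho'(w;d)\le-1/2.$$

Hence $\|v\|\ge1/2$ on $\partial\Phi_\rho(w)$, which gives the upper bound. The ray $w+sd$ first becomes feasible at some $s\le2\varphi(w)/\chi(x^*)$, and $\Phi_\rho(w)\ge f(w+sd)+s/2$. Both lower bounds follow, the second because $\|w-x^*\|^2\le2\|w+sd-x^*\|^2+2s^2$. □

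We now define the models. Fix $\rho$ and two points $x,u$. We take values and first derivatives at $u$, and second derivatives at $x$:

$$\begin{aligned}
F(z)&:=f(u)+\nabla f(u)^\top(z-u)+\tfrac12\nabla^2f(x)[z-u]^2,\\
G(z,t)&:=g(u,t)+\nabla_xg(u,t)^\top(z-u)+\tfrac12\nabla^2_{xx}g(x,t)[z-u]^2,\\
\Psi(z)&:=F(z)+\rho\max_{t\in T}\psi_+(G(z,t)).
\end{aligned}$$

With this model we associate the tolerance

$$\tau(z):=\|u-x\|^4+\|u-x\|\,\|z-u\|^2+\|z-u\|^3.$$

Note that $\Psi(u)=\Phi_\rho(u)$. Suppose that $\nabla^2f$ and $\nabla^2_{xx}g(\cdot,t)$ are Lipschitz on a ball $B$, uniformly in $t$. Then Taylor's theorem gives a constant $M$ with

$$|\Psi(z)-\Phi_\rho(z)|\le M\tau(z)\qquad(x,u,z\in B). \tag{2.5}$$

## 3 SQP-type algorithm with central exchange steps for the SISOCP

The model $\Psi$ is nonconvex and involves all indices. We decrease it by means of finite convex problems. For $I\subseteq T$ finite or equal to $T$, let

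$$P^I_z(w):=F(z)+\nabla F(z)^\top(w-z)+\tfrac12\|w-z\|^2+\rho\max_{t\in I}\psi_+\big(G(z,t)+\nabla_zG(z,t)^\top(w-z)\big),$$

where an empty maximum is zero, and let

$$\theta^I(z):=\Psi(z)-\min_wP^I_z(w).$$

Then $\theta^I(z)\ge\theta^T(z)\ge0$. For finite $I$, we obtain $\theta^I(z)$ from the convex quadratic SOCP

$$\begin{aligned}
\operatorname*{Minimize}_{d,\ \xi\ge0}\quad&\nabla F(z)^\top d+\tfrac12\|d\|^2+\rho\xi\\
\text{subject to}\quad&G(z,t)+\nabla_zG(z,t)^\top d+(\xi,0,\dots,0)^\top\in\mathcal K^m\quad(t\in I),
\end{aligned} \tag{3.1}$$

which is always solvable.

The value $\theta^T(z)$ is continuous in $(x,u,z)$. When $x=u=z$, we write $\Theta^I(x)$ for $\theta^I(z)$, and we put $\Theta:=\Theta^T$. In this case the convex function $P_x^T$ has the same value and directional derivatives at $x$ as $\Phi_\rho$. Hence $\Theta(x)=0$ if and only if $0\in\partial\Phi_\rho(x)$.

Put $L:=1+\|\nabla^2f(x)\|+\sqrt2\rho\max_t\|\nabla^2_{xx}g(x,t)\|$. A quadratic map with second derivative $H$ differs from its linearization at $z$ by $\frac12H[w-z]^2$. Therefore, for all $z,z',w$,

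$$|\Psi(w)-P^T_z(w)|\le L\|w-z\|^2, \tag{3.2}$$

$$|P^I_{z'}(w)-P^I_z(w)|\le L\|z'-z\|\big(\|w-z\|+\|z'-z\|\big). \tag{3.3}$$

New indices will be generated at central points of level sets. We call a point of a convex body $D$ *$\gamma$-central* if every closed halfspace containing it contains at least the fraction $\gamma$ of the volume of $D$. Grünbaum's theorem [14] says that the centroid is $1/e$-central. The following construction, a variant of that in [4], avoids computing the centroid of $D$.

**Lemma 3.1.** *Given a point of a convex body $D$, one can find a $\gamma$-central point with $\gamma=1/(3\cdot2^nn!)$ by optimizing $2n$ linear functions over $D$.*

*Proof.* Let $v_0\in D$. For $i=1,\dots,n$, choose a unit vector $e_i$ orthogonal to $v_j-v_0$ for all $j<i$. Let $v_i$ maximize $|e_i^\top(w-v_0)|$ over $w\in D$, with value $h_i>0$. The matrix with entries $e_i^\top(v_j-v_0)$ is triangular, so

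$$|\det(e_1,\dots,e_n)|\,|\det(v_1-v_0,\dots,v_n-v_0)|=h_1\cdots h_n.$$

The parallelepiped $\{w\mid |e_i^\top(w-v_0)|\le h_i\ \text{for all } i\}$ contains $D$. By this identity, its volume is $2^nn!$ times that of the simplex $\operatorname{conv}\{v_0,\dots,v_n\}\subseteq D$. By Grünbaum's theorem, the centroid of this simplex has the required property. □

Fix $\gamma\in(0,1/3]$ and a rule that produces $\gamma$-central points. The inner loop works with the model built from $x$ and $u$.

**Procedure EX$(x,u)$**

Start with $z:=u$ and $I:=\emptyset$.

(i) Compute $\theta:=\theta^I(z)$ from (3.1). If $\theta\le\tau(z)$ or $\|z-u\|>1$, return $z$.

(ii) Find a $\gamma$-central point $\bar w$ of
$$D:=\{w\mid P^I_z(w)\le\Psi(z)-\theta/2\}.$$
Solve the lower-level problem that defines $P^T_z(\bar w)$, and add its maximizer to $I$.

(iii) If $P^T_z(\bar w)>\Psi(z)-\theta/2$, keep $z$ (*null step*). Otherwise take the largest $s\in\{1,\frac12,\frac14,\dots\}$ with
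$$\Psi(z+s(\bar w-z))\le\Psi(z)-s\theta/4,$$
and replace $z$ by $z+s(\bar w-z)$ (*descent step*). Go to (i).

A complete execution of (i)–(iii) is called a *pass*. In every pass $\theta>\tau(z)\ge0$, so $D$ is a convex body. Optimizing a linear function over $D$ is a finite linear SOCP.

The outer iteration calls the procedure twice with the same second derivatives.

**Algorithm 1**

**Step 0** (Initialization). Choose $x^0\in\mathbb R^n$ and $\rho_0>0$. Set $k:=0$.

**Step 1** (Penalty parameter). Compute $\chi_k\in[\chi(x^k),\chi(x^k)+1/\rho_k]$. If $\rho_k\chi_k<\|\nabla f(x^k)\|+2$, set $\rho_{k+1}:=2\rho_k$ and $x^{k+1}:=x^k$, and go to Step 5. Otherwise set $\rho_{k+1}:=\rho_k$ and use $\rho=\rho_k$ below.

**Step 2** (Prediction). Compute $u^k:=\mathrm{EX}(x^k,x^k)$. If $u^k=x^k$, stop. Otherwise record $\theta_k:=\theta$ and $d^k:=\bar w-x^k$ from the first descent step.

**Step 3** (Correction). Compute $y^k:=\mathrm{EX}(x^k,u^k)$.

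**Step 4** (Acceptance). If $\Phi_\rho(y^k)\le\Phi_\rho(x^k)-\theta_k^2$, set $x^{k+1}:=y^k$. Otherwise set $x^{k+1}:=x^k+s_kd^k$, where $s_k$ is the largest $s\in\{1,\frac12,\dots\}$ with $\Phi_\rho(x^k+sd^k)\le\Phi_\rho(x^k)-s\theta_k/4$.

**Step 5.** Increase $k$ by one and go to Step 1.

Whenever Step 2 is reached, (2.3) holds at $x^k$.

An ordinary exchange loop computes $\chi_k$. Starting from one index, minimize the finite relaxation of $\bar\varphi(x^k,\cdot)$ over the unit ball, with minimizer $d$ and value $\nu$. If $\bar\varphi(x^k,d)\le\nu+1/\rho_k$, set $\chi_k:=\varphi_+(x^k)-\nu$. Otherwise add a maximizing index at $d$ and repeat. The relaxation is exact at all earlier points $d$. Unsuccessful points are therefore at least $1/(2\Lambda\rho_k)$ apart, where $\Lambda$ is a common Lipschitz constant of $\bar\varphi(x^k,\cdot)$ and its relaxations. So the number of rounds is bounded whenever $x^k$ and $\rho_k$ are bounded.

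## 4 Convergence analysis

We first show that the algorithm is well defined and globally convergent. We then determine its rate and total cost.

### 4.1 Global convergence

We start with the effect of one descent step.

**Lemma 4.1.** *In a descent step from $z$ to $z'$,*

$$\theta\le2\theta^T(z),\qquad\|\bar w-z\|^2\le8\theta,\qquad s\ge\frac1{64L},\qquad\Psi(z')\le\Psi(z)-\frac{\theta}{256L}.$$

*Proof.* The first inequality follows from $P^T_z(\bar w)\le\Psi(z)-\theta/2$. Let $P:=P_z^I$, with $I$ as at the start of the pass, and let $w^*$ be its minimizer. By strong convexity and $P(z)\le\Psi(z)$,

$$E(w):=P(w)-P(w^*)\ge\tfrac12\|w-w^*\|^2,\qquad\|z-w^*\|\le\sqrt{2\theta}. \tag{4.1}$$

Since $E(\bar w)\le\theta/2$, the second inequality follows. By (3.2) and convexity of $P^T_z$,

$$\Psi(z+s(\bar w-z))\le\Psi(z)-s\theta/2+8Ls^2\theta\qquad(0\le s\le1).$$

Every $s\le1/(32L)$ therefore passes the test, which proves the last two inequalities. □

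The next lemma bounds the number of null steps. Because $I$ is kept when $z$ moves, the logarithm of the accuracy is paid once per call of the procedure, rather than once per descent step.

**Lemma 4.2.** *Fix $\rho$, and let $x,u$ range over a bounded set. Suppose that the first $N$ passes of $\mathrm{EX}(x,u)$ have $\theta\ge\underline\theta$, where $0<\underline\theta\le1$, and that $J$ of them are descent steps. Then*

$$N\le C\big(1+J+\log(1/\underline\theta)\big),$$

*where $C$ does not depend on $x,u,N,\underline\theta$.*

*Proof.* We use the notation of (4.1) and track the quantity

$$W:=\theta^{3n}\operatorname{vol}D,\qquad D=\{E\le\theta/2\}.$$

Primes refer to the next pass. Convexity of $E$ and a homothety about $w^*$ give

$$\operatorname{vol}\{E\le b\}\le(b/a)^n\operatorname{vol}\{E\le a\}\qquad(0<a\le b). \tag{4.2}$$

*Null step.* Here $P'\ge P$, so $q:=\theta/\theta'\ge1$. The closed convex set $D'':=\{P'\le\Psi(z)-\theta/2\}$ lies in $D$ and does not contain $\bar w$. By separation and centrality, $\operatorname{vol}D''\le(1-\gamma)\operatorname{vol}D$.

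Suppose that $q\le3/2$. Then $D''=\{E'\le(2-q)\theta'/2\}$ and $q^2(2-q)\ge1$. Hence (4.2) gives $\operatorname{vol}D'\le q^{2n}\operatorname{vol}D''$, and so $W'\le(1-\gamma)W$.

Suppose that $q>3/2$. Since $D'\subseteq\{E\le\theta\}$, we get $W'\le(2/q^3)^nW\le\frac{16}{27}W\le(1-\gamma)W$.

*Descent step.* Let $\delta:=\|z'-z\|\le\sqrt{8\theta}$. By (3.3), (4.1) and $L\ge1$,

$$\begin{aligned}
P(w)-P'(w)&\le L\delta\|w-w^*\|+L\delta(\sqrt{2\theta}+\delta)\\
&\le\tfrac14\|w-w^*\|^2+8L^2\theta+12L\theta\ \le\ \tfrac12E(w)+20L^2\theta.
\end{aligned}$$

Since $P=\Psi(z)-\theta+E$ and $\Psi(z')\le\Psi(z)$, it follows that

$$P'(w)\ge\Psi(z')+\tfrac12E(w)-21L^2\theta\quad\text{for all } w.$$

Thus $\theta'\le21L^2\theta$ and $D'\subseteq\{E\le42L^2\theta\}$. By (4.2), $W'\le(84L^2)^{4n}W$.

*Bounds on $W$.* In the first pass, $\theta=\rho\varphi_+(u)+\frac12\|\nabla f(u)\|^2$ and $D$ is a ball of radius $\sqrt\theta$. Hence $W\le C$ there. In every pass $\|z-u\|\le1$, so $P-\frac12\|\cdot-z\|^2$ has a uniform Lipschitz constant $\Lambda\ge1$. Then $\|w^*-z\|\le\Lambda$, and $E(w)\le3\Lambda\|w-w^*\|$ when $\|w-w^*\|\le1$. Therefore $D$ contains a ball of radius $\underline\theta/(6\Lambda)$, and $W\ge c\,\underline\theta^{4n}$.

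Comparing the first pass with the $N$th gives

$$c\,\underline\theta^{4n}\le C(1-\gamma)^{N-1-J}(84L^2)^{4nJ}.$$

Taking logarithms proves the claim. □

**Proposition 4.3.** *Suppose that iteration $k$ reaches Step 2. If $\Theta(x^k)>0$, the iteration is completed in finitely many steps. If $\Theta(x^k)=0$, then $x^k$ is a KKT point, and Step 2 either stops the algorithm or makes only null steps, with $\theta\to0$.*

*Proof.* Let $\Theta(x^k)>0$. In Step 2 we have $\theta\ge\Theta(x^k)>0=\tau(x^k)$ until the first descent step, so the procedure cannot return before that step. Afterwards $\Psi(z)\le\Psi(x^k)-\Theta(x^k)/(256L)$. This keeps $z$ away from $x^k$, and hence $\tau(z)$ away from zero. In Step 3 we have $\tau(z)\ge\|u^k-x^k\|^4>0$.

In each call, $\theta$ is therefore bounded away from zero over all passes. Since $\Psi$ is bounded below on the unit ball about $u$, Lemma 4.1 bounds the number of descent steps. Lemma 4.2 then bounds the number of passes.

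For the model of Step 2, Taylor's theorem gives $\Phi_\rho(x^k+sd^k)\le P^T_{x^k}(x^k+sd^k)+Cs^2\|d^k\|^2$ for $0\le s\le1$. As in Lemma 4.1, the search in Step 4 is finite. Moreover, $s_k$ is bounded away from zero when $x^k,d^k,\rho$ are bounded.

If $\Theta(x^k)=0$, then $x^k$ is a KKT point by Lemma 2.2, and Lemma 4.1 excludes descent steps. Null steps do not increase $\theta$, so Lemma 4.2 gives the last claim. □

From now on we assume that the algorithm generates an infinite sequence, since otherwise it has reached a KKT point.

**Theorem 4.4.** (a) *If $\{\rho_k\}$ is bounded, then it is eventually equal to a constant $\rho$, and every accumulation point of $\{x^k\}$ is a KKT point satisfying (2.3).*

(b) *If $\{x^k\}$ is bounded and the extended Robinson condition holds at its accumulation points, then $\{\rho_k\}$ is bounded.*

*Proof.* (a) Only finitely many doublings occur. Let $x^k\to x^*$ along a subsequence. Inequality (2.3) passes to the limit. The values $\Phi_\rho(x^k)$ are eventually decreasing, so they converge to $\Phi_\rho(x^*)$.

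Lemma 4.1 gives $\Theta(x^k)\le\theta_k\le2\Theta(x^k)$ and $\|d^k\|^2\le8\theta_k$. Along the subsequence, $d^k$ is therefore bounded and $s_k\ge c$ whenever the search is used. Hence

$$\Phi_\rho(x^k)-\Phi_\rho(x^{k+1})\ge\min\{\theta_k^2,c\,\theta_k\}.$$

It follows that $\Theta(x^*)=0$, and Lemma 2.2 applies.

(b) At each doubling, $\chi(x^k)<(\|\nabla f(x^k)\|+2)/\rho_k$. Infinitely many doublings would thus produce an accumulation point with $\chi=0$. □

### 4.2 Local convergence

The rate is established under the following assumption. Its first part holds in the situation of Theorem 4.4(b).

**Assumption 4.5.**

(a) *$\{\rho_k\}$ is bounded.*

(b) *Some accumulation point $x^*$ of $\{x^k\}$ is a local minimizer satisfying the PL condition.*

(c) *$\nabla^2f$ and $\nabla^2_{xx}g(\cdot,t)$ are Lipschitz near $x^*$, uniformly in $t\in T$.*

Part (c) is the usual smoothness requirement for a quadratic rate. Its counterpart in [19, Proposition 4.8] is differentiability of the matrix function used as the Hessian.

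Let $\rho$ be the final penalty parameter, and write $\Phi:=\Phi_\rho$ and $\Delta:=\Phi-\Phi(x^*)$. By Theorem 4.4(a) and Lemma 2.6, there is a closed ball $B$ about $x^*$, of radius $\beta\le1/2$, on which (2.4) and (2.5) hold. We replace $L$ by its maximum over $x\in B$.

We first show that the finite problem (3.1) bounds the true optimality gap.

**Lemma 4.6.** *There are a ball $B'\subseteq B$ about $x^*$ and a constant $C_1$ such that*

$$\Delta(z)\le C_1\big(\theta^I(z)+\tau(z)\big)$$

*for all $x,u\in B$, all $z\in B'$ and all finite $I\subseteq T$.*

*Proof.* Choose $B'$ so that $\|z-x^*\|+\sqrt{\Delta(z)}<\beta$ on $B'$. For $w\in B$, (3.2) and the definition of $\tau$ give

$$\Psi(w)\ge\Psi(z)-\theta^I(z)-L\|w-z\|^2,\qquad\tau(w)\le4\tau(z)+6\|w-z\|^2.$$

Put $\epsilon:=\theta^I(z)+5M\tau(z)$ and $L_1:=L+6M$. By (2.5),

$$\Phi(w)\ge\Phi(z)-\epsilon-L_1\|w-z\|^2\qquad(w\in B). \tag{4.3}$$

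Let $\hat w$ minimize $\Phi+2L_1\|\cdot-z\|^2$ over $B$. Then $2L_1\|\hat w-z\|^2\le\Phi(z)-\Phi(\hat w)\le\Delta(z)$, so $\hat w$ is interior to $B$. Hence $4L_1(z-\hat w)\in\partial\Phi(\hat w)$. Combining the same inequality with (4.3) gives $L_1\|\hat w-z\|^2\le\epsilon$. Now (4.3) and (2.4) yield

$$\Delta(z)\le\Delta(\hat w)+2\epsilon\le(16\kappa'L_1+2)\epsilon.\qquad\square$$

The model need not satisfy a PL inequality itself, and it need not have a minimizer near $x^*$. The next lemma shows that the tolerance $\tau$ stops the procedure before the model error can carry it away.

**Lemma 4.7.** *There are a neighborhood $U$ of $x^*$ and a constant $C$ such that the following hold for all $x,u\in U$ with $\Delta(x)>0$.*

(a) *Every iterate $z$ of $\mathrm{EX}(x,u)$ satisfies $\|z-u\|\le C\big(\sqrt{\Delta(u)}+\|u-x\|^2\big)$.*

(b) *The procedure returns after at most $C\log(1/\Delta(x))$ passes.*

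(c) *The returned point satisfies $\Delta(z)\le C\tau(z)$.*

*Proof.* (a) Let $z_0=u,z_1,\dots$ be the successive values of $z$. Let $\vartheta_j$ be the value of $\theta$ in the descent step from $z_j$. Put

$$a_j:=\Psi(z_j)-\Phi(x^*),\qquad b_j:=a_j-a_{j+1}.$$

Suppose that $z_j\in B'$. Since $\vartheta_j>\tau(z_j)$, (2.4), (2.5) and Lemma 4.6 give $|a_j|\le(2C_1+M)\vartheta_j$. Lemma 4.1 then gives

$$b_j\ge c\,(|a_j|+\vartheta_j),\qquad\|z_{j+1}-z_j\|\le C\sqrt{b_j}. \tag{4.4}$$

In particular, $|a|\le Cb_j$ on $[a_{j+1},a_j]$. With $h(a):=\operatorname{sign}(a)\sqrt{|a|}$, we obtain

$$h(a_j)-h(a_{j+1})=\int_{a_{j+1}}^{a_j}\frac{da}{2\sqrt{|a|}}\ge c\sqrt{b_j}\ge c\|z_{j+1}-z_j\|.$$

Suppose that $z_0,\dots,z_j\in B'$ and $z_{j+1}\in B$. We sum these inequalities and use $a_0=\Delta(u)$ and $a_{j+1}\ge-M\tau(z_{j+1})$. This gives

$$\|z_{j+1}-u\|\le C_2\Big(\sqrt{\Delta(u)}+\sqrt{\tau(z_{j+1})}\Big), \tag{4.5}$$

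with $C_2$ independent of $x,u,j$.

Choose $\nu\in(0,\beta]$ with $2C_2\sqrt\nu\le1/2$. If $x,u,z$ lie within $\nu$ of $x^*$, then $\sqrt{\tau(z)}\le\|u-x\|^2+2\sqrt\nu\|z-u\|$. In that case (4.5) becomes

$$\|z_{j+1}-u\|\le2C_2\big(\sqrt{\Delta(u)}+\|u-x\|^2\big). \tag{4.6}$$

By Lemma 4.1, a descent step from $z$ has length at most $4\sqrt{\theta^T(z)}$. This bound is continuous in $(x,u,z)$ and vanishes at $(x^*,x^*,x^*)$. So there is a ball $B''\subseteq B'$ about $x^*$, of radius at most $\nu$, such that the step ends within $\nu$ of $x^*$ whenever $x,u,z\in B''$.

Take $U\subseteq B''$ so small that $\Delta\le1/2$ on $U$ and that (4.6) forces $z_{j+1}\in B''$ for $x,u\in U$. By induction, all $z_j$ lie in $B''$ and (4.6) holds.

(b) In each pass $\theta>\tau(z)$. Hence $\Delta(z)\le2C_1\theta$ and $\|z-x\|\le\theta^{1/4}+\theta^{1/3}$. Since $\Phi$ is Lipschitz on $B$, we get $\Delta(x)\le C\theta^{1/4}$ whenever $\theta\le1$. Thus every pass has $\theta\ge\underline\theta:=c\,\Delta(x)^4$, where $c\le1$.

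By (4.4), each descent step satisfies

$$\int_{a_{j+1}}^{a_j}\frac{da}{|a|+\underline\theta}\ge\frac{b_j}{|a_j|+b_j+\underline\theta}\ge c.$$

The $a_j$ are uniformly bounded, so these integrals sum to at most $2\log(1+C/\underline\theta)$. There are therefore $O(\log(1/\Delta(x)))$ descent steps, and Lemma 4.2 gives the claim.

(c) All $z_j$ lie in $B$, whose diameter is at most one. The procedure thus returns with $\theta\le\tau(z)$, and Lemma 4.6 applies. □

We can now prove the main result.

**Theorem 4.8.** *Suppose that Assumption 4.5 holds.*

(a) *The whole sequence $\{x^k\}$ converges to $x^*$. For all large $k$, we have $x^{k+1}=y^k$ and*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2,\qquad\Delta(x^{k+1})\le C\Delta(x^k)^2. \tag{4.7}$$

(b) *Let central points be computed by Lemma 3.1. As $\varepsilon\downarrow0$, an iterate with $\|x^k-x^*\|\le\varepsilon$ is reached after a total of $O(\log(1/\varepsilon))$ lower-level problems and convex SOCPs. Each SOCP has $O(\log(1/\varepsilon))$ cone constraints. The constants depend on the problem, including $n$, and on the run.*

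*Proof.* (a) Put $\Delta_k:=\Delta(x^k)$ and $R_k:=\|u^k-x^k\|$. Let $k$ be large and $x^k$ close to $x^*$. Then $\Delta_k>0$, since otherwise $x^k$ would minimize $\Phi$ locally and the sequence would be finite.

Lemma 4.7, applied to Step 2, gives $R_k\le C\sqrt{\Delta_k}$ and $\Delta(u^k)\le CR_k^3$. In particular $u^k\in U$. Applied to Step 3, the lemma gives $\|y^k-u^k\|\le CR_k^{3/2}$, and hence $\tau(y^k)\le CR_k^4$. Therefore

$$R_k\le C\sqrt{\Delta_k},\qquad\|y^k-u^k\|\le CR_k^{3/2},\qquad\Delta(y^k)\le CR_k^4\le C\Delta_k^2. \tag{4.8}$$

Let $z_1$ be the result of the first descent step in Step 2. By Lemma 4.1, (2.5) and Lemma 4.7(a),

$$\frac{\theta_k}{256L}\le\Delta_k+M\|z_1-x^k\|^3\le C\Delta_k.$$

Hence $\Phi(x^k)-\Phi(y^k)\ge\Delta_k-C\Delta_k^2\ge\theta_k^2$ when $\Delta_k$ is small, and $y^k$ is accepted.

There is thus a ball $V$ about $x^*$ such that, for large $k$ with $x^k\in V$, (4.8) holds and

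$$x^{k+1}=y^k,\qquad\|x^{k+1}-x^k\|\le C_3\sqrt{\Delta_k},\qquad\Delta_{k+1}\le\Delta_k/4.$$

Since $x^*$ is an accumulation point, $\|x^k-x^*\|+2C_3\sqrt{\Delta_k}$ is less than the radius of $V$ for some large $k$. All later iterates then stay in $V$ and form a Cauchy sequence. Its limit is $x^*$, and

$$\|x^k-x^*\|\le2C_3\sqrt{\Delta_k}. \tag{4.9}$$

By (4.8) and (4.9), $\|x^{k+1}-x^*\|\le CR_k^2$. Moreover,

$$R_k\le\|x^k-x^*\|+\|x^{k+1}-x^*\|+\|x^{k+1}-u^k\|\le\|x^k-x^*\|+CR_k^{3/2}.$$

Thus $R_k\le2\|x^k-x^*\|$ for large $k$, which proves (4.7).

(b) A pass solves $2n+1$ SOCPs and adds at most one index. By Lemma 4.1, it solves a bounded number of lower-level problems. Step 1 also has bounded cost. By Lemma 4.7(b), a late iteration $k$ therefore costs $O(\log(1/\Delta_k))$ subproblems, each SOCP having $O(\log(1/\Delta_k))$ cone constraints.

Eventually $\log(1/\Delta_{k+1})\ge\frac32\log(1/\Delta_k)$, so the sum of these bounds is at most a constant multiple of its last term. By (4.9), $\Delta_k\ge c\,\varepsilon^2$ as long as $\|x^k-x^*\|>\varepsilon$. The finitely many earlier iterations add a constant. □

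On regular problems, reduction steps are cheaper than Steps 2 and 3. They can be used without knowing in advance that the problem is regular. Insert the following optional step just before Step 2.

**Step 1′.** Choose any trial point $y\ne x^k$ and any finite $I\subseteq T$. If
$$\Theta^I(y)\le\|y-x^k\|^4\quad\text{and}\quad\Phi_\rho(y)\le\Phi_\rho(x^k)-\|y-x^k\|^3,$$
set $x^{k+1}:=y$ and go to Step 5.

**Proposition 4.9.** (a) *Theorem 4.4 remains true with Step 1′. If Assumption 4.5 and quadratic growth at $x^*$ hold, then $x^k\to x^*$ and (4.7) also remain true.*

(b) *Suppose in addition that $g$ is $C^2$ in $(x,t)$ and that [19, Proposition 2.4] applies at $x^*$, with index functions $t_j(\cdot)$. If the trials satisfy $I\supseteq\{t_j(y)\}_j$ and $\|y-x^*\|=o(\|x^k-x^*\|^4)$, then Step 1′ succeeds for all large $k$.*

*Proof.* (a) In the proof of Theorem 4.4(a), suppose that Step 1′ succeeds infinitely often along the subsequence. On those iterations, the second test gives $\|x^{k+1}-x^k\|\to0$, and the first gives $\Theta(x^{k+1})\to0$. So again $\Theta(x^*)=0$.

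For the rate, let $y$ be accepted at a late iterate $x^k$ near $x^*$, and put $R_k:=\|y-x^k\|$. Since $\Phi(x^k)$ decreases to $\Phi(x^*)$, we have $R_k^3\le\Delta_k$, so $y$ is near $x^*$. Lemma 4.6 with $x=u=z=y$ gives $\Delta(y)\le C_1R_k^4$. The growth estimate of Lemma 2.6, applied at $x^k$ and $y$, gives $R_k\le C\sqrt{\Delta_k}$. Thus (4.8) holds with $u^k=y^k=y$, and the convergence argument of Theorem 4.8(a) applies.

(b) The set $I(x^*)$, where $I(y):=\{t_j(y)\}_j$, contains all lower-level maximizers at $x^*$. Hence $P^{I(x^*)}_{x^*}$ and $P^T_{x^*}$ have the same value and subdifferential at $x^*$, and $\Theta^{I(x^*)}(x^*)=0$. The coefficients of (3.1) for $x=u=z=y$ and $I=I(y)$ are Lipschitz in $y$, and its minimizers are locally bounded. Therefore

$$\Theta^I(y)\le\Theta^{I(y)}(y)\le C\|y-x^*\|.$$

Since $\|y-x^k\|/\|x^k-x^*\|\to1$, the first test eventually holds. So does the second, because $\Delta_k\ge c\|x^k-x^*\|^2$ and $\Delta(y)\le C\|y-x^*\|$. □

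For example, three steps of a locally quadratically convergent primal-dual reduction method provide such trial points, if they start from $x^k$ and a multiplier estimate with error $O(\|x^k-x^*\|)$.

## 5 Examples

The first example illustrates the scope of Theorem 4.8. The other two explain the correction step and the growing inner work.

### Example 1

Consider the Chebyshev approximation problem

$$\operatorname*{Minimize}_{v,\,u}\ v\quad\text{subject to}\quad\big(v,\,Q(t)-q(u,t)\big)\in\mathcal K^m\ \text{ for all } t\in[0,2\pi],$$

with analytic $Q$ and $q$. Increasing $v$ shows that $\chi\ge1$ everywhere.

First let $Q(t)=(\cos t,\sin t,0)$ and $q(u,t)=q(u)$, where $u\in\mathbb R^3$, $q(0)=0$, and $\nabla q(0)$ is nonsingular. Feasibility implies $v^2\ge1+\|q(u)\|^2$, so $(v,u)=(1,0)$ satisfies quadratic growth. Every index is active there.

Next consider an exact fit, $Q=q(u^*,\cdot)$. Suppose that $\nabla_uq(u^*,t)^\top d=0$ for all $t$ only if $d=0$. Then $v\ge c\|u-u^*\|$ at nearby feasible points, so $(0,u^*)$ satisfies quadratic growth. Here every constraint value lies at the apex of the cone.

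In both cases Proposition 2.4(c) gives the PL condition, while the regularity assumptions of [19] fail.

### Example 2

For an integer $p\ge3$, consider the minimization of $\max_{|t|\le1}\phi(x,t)$ over $x\in\mathbb R$, where

$$\phi(x,t):=x^2+t^px-t^{2p}+tx^3.$$

The maximum is at least $x^2$ and vanishes at $x=0$. The functions $\phi(\cdot,t)$ are uniformly strongly convex on $|x|\le1/4$. Let $x^+$ minimize the maximum of their second-order expansions at $x$. This is the Newton step of [21], and it corresponds to solving the model of Step 2 exactly.

**Proposition 5.1.** *As $x\to0$, the ratio $|x^+|/|x|^{3p/(2p-1)}$ tends to a finite positive limit.*

*Proof.* The expansion at $x$, evaluated at $w$, is $w^2+t^pw-t^{2p}+t(x^3-3x^2w+3xw^2)$. Define $s$ by $s^{2p-1}=x^3$, and substitute $t=s\zeta$ and $w=s^p\xi$. After division by $s^{2p}$, the function to be minimized is

$$\xi^2+\max_{|\zeta|\le1/|s|}\big(\zeta^p\xi-\zeta^{2p}+\zeta(1-3\omega\xi+3\omega^2\xi^2)\big),\qquad\omega:=s^p/x\to0.$$

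These convex functions converge locally uniformly to the strongly convex function

$$H(\xi):=\xi^2+\max_{\zeta\in\mathbb R}(\zeta^p\xi-\zeta^{2p}+\zeta).$$

Hence $x^+/s^p$ tends to the minimizer of $H$. That minimizer is nonzero, because $H'(0)=(2p)^{-p/(2p-1)}\ne0$. □

The order $3p/(2p-1)$ is less than $2$ and tends to $3/2$ as $p\to\infty$. So no order above $3/2$ holds in general for the uncorrected step, even with polynomial data.

### Example 3

Consider the linear SIPs

$$\operatorname*{Minimize}_{(x,v)\in\mathbb R^2}\ v\quad\text{subject to}\quad v\ge a(t)x+b(t)\ \text{ for all } t\in[0,1]. \tag{5.1}$$

They satisfy $\chi\ge1$ everywhere. We consider deterministic methods that work in rounds. In round $k\ge1$, the method uses the earlier answers to choose $x_k\in\mathbb R$ and $t_k\in[0,1]$. It receives a global maximizer $t_k'$ of $a(\cdot)x_k+b(\cdot)$, together with the values and all derivatives of $a,b$ at $t_k$ and $t_k'$. An output is counted as a query point. On (5.1), Algorithm 1 is such a method. The following proof uses a resisting oracle in the manner of [18].

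**Theorem 5.2.** *For every such method, there are $a,b\in C^\infty[0,1]$ and valid answers such that (5.1) has a unique solution $(x^*,0)$, this solution satisfies quadratic growth and the PL condition, and $|x_k-x^*|\ge4^{-k}$ for all $k$.*

*Proof.* Put $h_k:=4^{-k}$ and $z_0:=0$. In round $k$, choose $z_k=z_{k-1}\pm2h_k$ so that $|x_k-z_k|\ge2h_k$. Define

$$l_k^\pm(x):=\pm h_k(x-z_k)-h_k^2,\qquad V_k:=\max(l_k^+,l_k^-).$$

The interval $(1/(k+1),1/k)$ has an open subinterval of length $1/(k(k+1)^2)$ that avoids $t_1,\dots,t_k$. In it place two bumps $\omega_k^\pm$ with disjoint compact supports. Each is a copy of one fixed smooth function with range $[0,1]$, rescaled in proportion to this length. Set

$$a(t)x+b(t):=\sum_{k\ge1}\big(\omega_k^+(t)l_k^+(x)+\omega_k^-(t)l_k^-(x)\big).$$

On the $k$th interval, the $i$th derivatives of $a$ and $b$ are $O(k^{3i}4^{-k})$. Hence $a,b\in C^\infty[0,1]$, and they vanish to infinite order at $0$. The maximum over $t$ is $V(x):=\max\{0,\sup_kV_k(x)\}$.

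We check that round $k$ can be answered from the first $k$ stages. The supports of later bumps avoid $t_k$. For $j>k$ we have $|z_j-z_k|\le\frac23h_k$. Since $|x_k-z_k|\ge2h_k$,

$$V_j(x_k)\le\tfrac14h_k\big(|x_k-z_k|+\tfrac23h_k\big)\le V_k(x_k),\qquad V_k(x_k)>0.$$

Thus the peak of a bump already placed is a global maximizer at $x_k$, and later stages do not alter the data there.

Let $x^*:=\lim z_k$. Then $|x^*-z_k|\le\frac23h_k$, so $|x_k-x^*|\ge h_k$ and $V(x^*)=0$. If $0<\delta:=|x-x^*|\le1$, choose $k$ with $\delta/16<h_k\le\delta/4$. Then

$$V(x)\ge h_k\big(\delta-\tfrac53h_k\big)\ge\delta^2/32.$$

This gives quadratic growth at $(x^*,0)$. Convexity gives uniqueness, and Proposition 2.4(a) gives the PL condition. □

So at least $\log_4(1/\varepsilon)$ rounds are needed, which matches the order in Theorem 4.8(b). In particular, under our assumptions no method of this kind can guarantee superlinear convergence with a bounded number of rounds per iteration.

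## 6 Concluding remarks

Quadratic convergence of the outer iterates for the SISOCP does not require a local reduction. For bounded iterates, it follows from the extended Robinson condition at accumulation points, together with the PL condition and Lipschitz second derivatives at one that is a local minimizer. The total number of subproblems is then logarithmic in the accuracy, which is optimal in the oracle model of Example 3.

We have assumed exact solutions of all subproblems and have not tested the method numerically. With Lemma 3.1, the constants in our bounds grow rapidly with $n$, so better central points would matter in practice. Outside the cases of Proposition 2.4, we have not shown that quadratic growth can replace the PL condition.
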